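# Causal Changes Between Generic Confounded Monotone SEMs: An Exact Criterion and Nearly Parametric Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for locating the mechanisms that differ between two structural equation models (SEMs) typically need linear or additive equations, independent noise, and a common causal order. We study smooth, uniquely solvable SEMs on $p$ variables in which each variable is increasing in its own noise term and has at most $p-2$ parents across the two SEMs. The SEMs share an unknown joint noise law, may contain feedback, and differ in an unknown set of mechanisms, possibly a single one. Under one condition on the noise and one on the mechanisms, the two distributions determine the counterfactual map between the SEMs. Their sparsest explanations recover the graph downstream of the changes, up to reassigning equations around cycles. For vertices outside cycles we give an exact criterion for a causal change to be identifiable. Starting from any smooth positive noise density and from analytic mechanisms, both conditions hold after almost every admissible perturbation in explicit finite-dimensional families. The noise condition requires confounding, and the order of interaction that we use cannot be lowered. For analytic mechanisms in a compact smoothness class, a generic quantitative form of the noise condition lets us estimate the identifiable changes at any prescribed rate $n^{-\gamma}$ with $\gamma<1/2$.

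## 1 INTRODUCTION

When a system is observed under two conditions, such as health and disease, the scientific question is often which mechanisms have changed. A change in one mechanism alters the distribution of everything downstream, so the answer cannot be read from marginal distributions. Learning both causal models first is often impossible, because neither need be identifiable.

Malik et al. (2024) showed that a change can be identifiable even in that situation. They consider two linear SEMs with independent noise, a common causal order and shared noise variances. They recover the difference graph by repeatedly removing vertices at which the two precision matrices have equal diagonal entries. Their conditions require a changed outgoing edge at every non-terminal vertex. In a chain, for example, every edge must change.

We ask how much shared noise reveals without these restrictions. Our mechanisms have no prescribed functional form, the noise terms may be dependent, the graph may have cycles, and any set of mechanisms may change. One distribution then carries no causal information, since the empty graph with dependent noise produces every smooth positive density. Two distributions turn out to carry a great deal. Generic confounding leaves only one way to match units across the two conditions, and the derivatives of this matching encode the graph.

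**Our contributions.** We work with smooth, uniquely solvable SEMs that are monotone in the noise, share a noise law, and jointly have in-degree at most $d\le p-2$.

1. Under a condition on the noise and a condition on the mechanisms (Assumptions 1 and 2), we describe all sparsest explanations of the two distributions (Theorem 1). For vertices outside cycles, this gives necessary and sufficient criteria for identifying causal changes and direct effects (Theorem 2).
2. We prove that the noise condition is generic once every variable takes part in a noise interaction of order at least $d+2$, and that order $d+1$ is not enough. The condition on the mechanisms is generic among analytic mechanisms, for every graph and every pattern of changes (Theorems 3–5).
3. For analytic mechanisms in a compact smoothness class, and under a generic quantitative form of Assumption 1, we estimate the identifiable changes at a nearly parametric rate (Theorem 6). The estimator is not computationally efficient.

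The proofs appear in the Supplementary Material.

## 2 RELATED WORK

**Differences in directed graphs.** Wang et al. (2018), Ghoshal et al. (2019), Malik et al. (2024) and Bystrova & Devijver (2026) treat linear models. Chen et al. (2023) identify shifted mechanisms in acyclic nonlinear models with independent additive Gaussian noise. With hidden variables, Jaber et al. (2020) and Varici et al. (2022) use conditional independences and invariances of conditional distributions. Under pervasive confounding these give little information downstream of a change.

**Learning graphs from several environments.** Rothenhäusler et al. (2015) identify confounded cyclic linear models from at least three environments with shift interventions. Montagna & Locatello (2026) identify nonlinear acyclic graphs from three environments. In their setting the mechanisms are invariant, while the noise terms are independent and all change. We use two environments, and the invariant object is the dependent noise. Our two ambiguities have known counterparts: the reassignment of equations in cyclic linear non-Gaussian models (Lacerda et al. 2008), and the surrounded-node ambiguity in representation learning (Jin & Syrgkanis 2023).

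**Confounded models with known structure.** Torgovitsky (2015) and D'Haultfœuille & Février (2015) identify monotone triangular models from a binary instrument. Chernozhukov et al. (2024) use an invariant copula for a similar purpose. Saengkyongam & Silva (2020) identify nonlinear effects under additive Gaussian confounding from known interventions. In these works the causal roles of the variables are given.

**Techniques.** Gulrajani & Hashimoto (2022) show that a distribution without linear symmetries determines a linear map between two domains. Comparing numbers of Taylor coefficients to rule out superpositions is the classical argument associated with Hilbert's thirteenth problem. We use finite-dimensional perturbations as in Hunt et al. (1992), and a covering argument in the style of Hunt & Kaloshin (1999). Assumption 2 is a Lie bracket rank condition of the kind used in control theory. Lie brackets also appear in the approach of Mahadevan (2026) to confounded causal discovery.

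## 3 PRELIMINARIES

Smooth means $C^\infty$, and all diffeomorphisms are smooth. We write $DF$ for a Jacobian, $e_j$ for a coordinate vector, and $\mathbb R^S$ for the span of $\{e_j:j\in S\}$. If $\varepsilon$ has density $\rho$, then $H_\#\rho$ is the density of $H(\varepsilon)$.

**Definition 1 (Monotone SEM).** *An SEM is a diffeomorphism $F$ of $\mathbb R^p$ such that $x_i\mapsto F_i(x)$ is an increasing diffeomorphism of $\mathbb R$ for every $i$ and every value of the other coordinates. It generates $X=F^{-1}(\varepsilon)$.*

Solving $F_i(X)=\varepsilon_i$ for $X_i$ gives the usual form $X_i=f_i(X_{-i},\varepsilon_i)$. The *direct effect* of $j$ on $i$ is $\partial_jf_i=-\partial_jF_i/\partial_iF_i$, viewed as a function of $x$.

A *pair* $\mathcal M=(F^{(1)},F^{(2)},\rho)$ consists of two SEMs and one smooth positive noise density. It generates distributions $P^{(1)}$ and $P^{(2)}$. Dependence under $\rho$ represents hidden confounding. The *graph* $G$ of the pair has an edge $j\to i$, for $j\ne i$, if $\partial_jF_i^{(\kappa)}\not\equiv0$ for some $\kappa\in\{1,2\}$. It need not be acyclic.

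**Remark 1.** *An increasing diffeomorphism of $\varepsilon_i$, such as a rescaling, can be absorbed into $F_i$. Noise variances may therefore differ between the conditions. The shared object is essentially the copula of the noise.*

**Definition 2 (Causal change).** *The change at $i$ is the function $c_i$ defined by*
$$F_i^{(2)}\big(x+c_i(x)e_i\big)=F_i^{(1)}(x).$$
*The changed set is $I=\{i:c_i\not\equiv0\}$. The difference graph $\Delta\subseteq G$ has an edge $j\to i$, for $j\neq i$, if $\partial_jc_i\not\equiv0$.*

Thus $c_i$ is the amount by which $X_i$ moves when its mechanism is switched while its parents and noise stay fixed. For linear SEMs with coefficient matrices $B^{(\kappa)}$, we get $c_i(x)=(B^{(2)}-B^{(1)})_{i,*}\,x$, and $\Delta$ is the graph studied by Malik et al. (2024). Switching all mechanisms at once gives the *counterfactual map*
$$T=(F^{(2)})^{-1}\circ F^{(1)}.$$

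Fix $d\le p-2$ such that $G$ has in-degree at most $d$. The choice $d=p-2$ excludes only graphs in which some vertex is a child of all the others. An *explanation* is any pair of in-degree at most $d$ that generates $P^{(1)}$ and $P^{(2)}$. Its noise density is unrestricted. An explanation is *sparsest* if no explanation has fewer edges.

**Problem 1.** *Given $P^{(1)}$ and $P^{(2)}$, determine which causal changes are identifiable, and estimate them from samples.*

## 4 MAIN RESULTS: IDENTIFIABILITY CONDITIONS AND AN EXACT CRITERION

### 4.1 THE REDUCED GRAPH

Let $A$ consist of $I$ and its descendants in $G$. Let $R$ be the set of vertices with a parent in $A$, so that $A=I\cup R$. Define
$$\bar F_i^{(\kappa)}=F_i^{(\kappa)}\quad(i\in R),\qquad\qquad \bar F_i^{(1)}=x_i+c_i,\quad \bar F_i^{(2)}=x_i\quad(i\notin R).$$

**Lemma 1.** *For a suitable $\bar\rho$, the reduced pair $\bar{\mathcal M}=(\bar F^{(1)},\bar F^{(2)},\bar\rho)$ is an explanation with the same $T$ and the same $c_i$ as $\mathcal M$. Its graph $\bar G$ consists of $\Delta$ and all edges of $G$ into $R$.*

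Edges outside $\bar G$ can therefore never be detected. We use the following notation in $\bar G$. The *family* $\mathrm{fa}(i)$ consists of $i$ and its parents, and
$$\mathrm{ch}^+(j)=\{i:j\in\mathrm{fa}(i)\},\qquad N(i)=\{k:\mathrm{fa}(k)\subseteq\mathrm{fa}(i)\}.$$
A vertex $k\in N(i)\setminus\{i\}$ is said to be *nested in* $i$.

### 4.2 TWO CONDITIONS

Let $\mathcal D_d$ be the set of diffeomorphisms of $\mathbb R^p$ in which each coordinate depends on at most $d+1$ variables. Consider the maps
$$\Phi=E_4\circ E_3^{-1}\circ E_2\circ E_1^{-1},\qquad E_1,\dots,E_4\in\mathcal D_d.\tag{1}$$

**Assumption 1.** *The only map of the form (1) with $\Phi_\#\rho=\rho$ is the identity.*

This assumption concerns only the noise. The next concerns only the mechanisms. Put $u_j=(DT)^{-1}e_j$ and
$$W_j(x)=\mathrm{span}\{e_j,\ u_j(x),\ \partial_ju_j(x),\ \dots,\ \partial_j^{p-1}u_j(x)\}.$$
Moving along $e_j$ varies only $X_j$ under the first condition. Moving along $u_j$ varies only $X_j$ under the second. The remaining generators are iterated Lie brackets of these two vector fields.

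**Lemma 2.** *Suppose that $g^{(1)}=g^{(2)}\circ T$ for smooth functions $g^{(1)},g^{(2)}$, neither of which depends on its $j$-th argument. Then $Dg^{(1)}(x)$ vanishes on $W_j(x)$. In particular,*
$$D\bar F^{(1)}(x)\,W_j(x)\subseteq\mathbb R^{\mathrm{ch}^+(j)}.\tag{2}$$

**Assumption 2.** *For each $j$, we have $\dim W_j(x)=|\mathrm{ch}^+(j)|$ on a dense set of points $x$.*

By (2), this is the largest possible dimension. Hence, on a dense open set, equality holds in (2) for all $j$. We call the points of this set *regular*.

**Example 1.** Take
$$F^{(1)}=(x_1,\ x_2+x_1,\ x_3-g(x_2)),\qquad F^{(2)}=(x_1,\ x_2,\ x_3-g(x_2)),$$
with $g$ non-constant. Then $\Delta=\{1\to2\}$ and $\bar G$ is $1\to2\to3$. The vectors $e_1,u_1$ are always independent. The vectors $e_2,u_2$ are independent whenever $g'(x_2)\ne g'(x_1+x_2)$. So Assumption 2 holds for every analytic $g$ that is not affine.

### 4.3 IDENTIFIABILITY OF CAUSAL CHANGES

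**Theorem 1.** *Under Assumptions 1 and 2, the following hold.*

*(a) Every explanation has counterfactual map $T$.*

*(b) The reduced pair is a sparsest explanation. A pair is a sparsest explanation if and only if it equals*
$$(H\circ\bar F^{(1)},\ H\circ\bar F^{(2)},\ H_\#\bar\rho)$$
*for a diffeomorphism $H$ and a permutation $\sigma$ such that each $H_i$ depends only on the coordinates in $N(\sigma(i))$. In such a pair, the family of $i$ is $\mathrm{fa}(\sigma(i))$.*

*(c) Each nontrivial cycle of $\sigma$ is a directed cycle of $\bar G$. In particular, if $\bar G$ is acyclic, every sparsest explanation has graph $\bar G$.*

In an acyclic system satisfying the two assumptions, one change at an unknown location thus reveals all parents of all its descendants.

Call a quantity *identifiable* if it takes the same value in all sparsest explanations.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $i$ lies on no directed cycle of $\bar G$.*

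*(a) For each $x$, the value $c_i(x)$ is identifiable if and only if $c_k(x)=0$ for every $k$ nested in $i$.*

*(b) For an edge $j\to i$ of $\bar G$, the direct effect of $j$ on $i$ is identifiable in both SEMs if and only if $j\notin\mathrm{fa}(k)$ for every $k$ nested in $i$.*

*In both cases the identified value is that of the true pair $\mathcal M$.*

So the function $c_i$ is identifiable exactly when no changed vertex is nested in $i$. In that case we learn whether $i$ changed and which edges of $\Delta$ enter it. For example, suppose that in the chain $1\to2\to\dots\to p$ we have $I=\{2\}$ and $\Delta=\{1\to2\}$. Then the whole chain, every $c_i$, and all direct effects on $3,\dots,p$ are identifiable.

**Remark 2.** *Sparsity is only a convenient way to state these results. An explanation satisfies Assumption 2 if and only if its reduced pair is sparsest (Section A.3). Theorem 2(a) therefore also describes identifiability among all explanations that satisfy Assumption 2.*

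### 4.4 GENERICITY AND SHARPNESS OF THE CONDITIONS

We prove that a quantitative form of Assumption 1 is generic. A map $\Phi$ preserves $\rho$ exactly when the function
$$\Lambda_\Phi=\log\rho-\log\rho\circ\Phi-\log|\det D\Phi|$$
vanishes. Give diffeomorphisms the topology of locally uniform convergence of the maps, their inverses, and all derivatives.

**Definition 3 (Stable noise).** *The density $\rho$ is $\alpha$-stable if there is an integer $m$ with the following property. For all compact $\mathcal E\subset\mathcal D_d^4$ and $Z\subset\mathbb R^p$, there is a constant $L$ such that*
$$|\Phi(z)-z|^\alpha\le L\max_{|\beta|\le m}|\partial^\beta\Lambda_\Phi(z)|$$
*whenever $z\in Z$ and $\Phi$ is given by (1) with $(E_1,\dots,E_4)\in\mathcal E$.*

Stability implies Assumption 1. A *tanh-polynomial* in some variables is a polynomial in their hyperbolic tangents.

**Theorem 3.** *Let $\mathcal C$ be a family of subsets of $[p]$ that covers $[p]$, each of size at least $d+2$. Let $\alpha>1$, and let $m\ge8p(d+2)\alpha/(\alpha-1)$ be even. For every smooth positive density $\rho_0$ and Lebesgue-almost every choice of tanh-polynomials $q_C$ of degree at most $2m+1$, the density*
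$$\rho(z)\propto\rho_0(z)\exp\Big(\sum_{C\in\mathcal C}q_C(z_C)\Big)\tag{3}$$
*is $\alpha$-stable.*

The reason is a count. The maps in (1) have $O(m^{d+1})$ Taylor coefficients up to order $m+1$, whereas preserving $\rho$ imposes on the order of $m^{d+2}$ independent equations. The exceptional set does not depend on the mechanisms.

For Assumption 2 we perturb the mechanisms. For $i\in R$, let $q_i$ be a tanh-polynomial in the $G$-parents of $i$. For $i\in I$, let $r_i$ be a tanh-polynomial in the $\Delta$-parents of $i$. All degrees are at most $2p+1$, and the remaining $q_i$ and $r_i$ are zero. Collect the coefficients in $\theta$ and set
$$F^{(1)}_{\theta,i}(x)=F^{(1)}_i(x+r_i(x)e_i)+q_i(x),\qquad F^{(2)}_{\theta,i}(x)=F^{(2)}_i(x)+q_i(x).\tag{4}$$

A connected open set $\Theta$ of parameters is *admissible* if both maps are diffeomorphisms for all $\theta\in\Theta$. If $G$ is acyclic, the whole parameter space is admissible. For any $G$, a small ball around $0$ is admissible if $DF^{(\kappa)}$, $(DF^{(\kappa)})^{-1}$ and $D^2F^{(\kappa)}$ are bounded. This follows from Hadamard's theorem that a smooth self-map of $\mathbb R^p$ with bounded inverse Jacobian is a diffeomorphism.

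**Theorem 4.** *Let $F^{(1)},F^{(2)}$ be real analytic and let $\Theta$ be admissible. For almost every $\theta\in\Theta$, the SEMs (4) have the same $G$, $I$ and $\Delta$ as the original ones and satisfy Assumption 2.*

Assumption 2 therefore imposes no graphical restriction. Any $G$, any $I$, and any set $\Delta\subseteq G$ of edges into $I$ are realized by affine SEMs with small coefficients, and Theorem 4 applies to these.

Neither assumption can be dropped from Theorem 1.

**Theorem 5.** *Let $d\ge1$.*

*(a) Let $\mathcal C$ partition $[p]$ into blocks of size $d+1$, where $p=d+1$ is allowed. There are SEMs satisfying Assumption 2 for which $G=\bar G$ is a complete DAG on each block and the following holds. For every density (3) with $\rho_0$ standard Gaussian, each of the $((d+1)!)^{p/(d+1)}$ choices of orders within the blocks is compatible with an explanation that has no more edges than $\bar G$.*

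*(b) Let $3$ divide $p$. There are linear SEMs with acyclic $\bar G$ and no nested changed vertex that, for every $\rho$, have $2^{p/3}$ explanations with distinct difference graphs and as many edges as $\bar G$.*

Part (a) shows that $d+2$ cannot be replaced by $d+1$ in Theorem 3. With a single block, it shows that the restriction $d\le p-2$ is needed.

### 4.5 READING THE GRAPH FROM THE COUNTERFACTUAL MAP

When $\bar G$ is acyclic, it can be computed from the derivatives of $T$ at one point. We remove all terminal vertices at once, as Malik et al. (2024) do, but work with a matrix of dimensions.

**Algorithm 1: Recovering $\bar G$ from $T$**

**Input:** the generators of $W_1(x),\dots,W_p(x)$ at a regular point $x$.

1. Set $\Gamma_{jk}\leftarrow\dim(W_j(x)\cap W_k(x))$ and $V\leftarrow[p]$.
2. Let $S=\{i\in V:\Gamma_{ii}=1\}$. For $i\in S$, let $a_i$ be column $i$ of $\Gamma$, and output its support as $\mathrm{fa}(i)$.
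3. Set $\Gamma\leftarrow\Gamma-\sum_{i\in S}a_ia_i^\top$ and $V\leftarrow V\setminus S$. If $V\ne\emptyset$, return to step 2.

**Proposition 1.** *If Assumption 2 holds and $\bar G$ is acyclic, Algorithm 1 returns $\bar G$ in $O(p^5)$ arithmetic operations.*

## 5 FINITE-SAMPLE GUARANTEES

Topologize pairs by the topology above on the SEMs, together with locally uniform convergence of $\log\rho$ and all its derivatives. Let $\mathcal K$ be a compact set of pairs of in-degree at most $d$. Compactness is a uniform smoothness requirement, and $\mathcal K$ may be infinite-dimensional.

Take $n$ independent samples from each condition. Call a pair in $\mathcal K$ *feasible* if both of its distribution functions are uniformly within $n^{-1/2}\log n$ of the empirical ones. Let $\hat{\mathcal M}$ be any feasible pair with the fewest edges.

**Theorem 6.** *Suppose that $\rho$ is $\alpha$-stable, that $F^{(1)},F^{(2)}$ are real analytic and satisfy Assumption 2, and that $\bar{\mathcal M}\in\mathcal K$. Fix $\gamma<1/(2\alpha)$ and a compact set $Z\subset\mathbb R^p$. There are constants $L$ and $n_0$ such that, for $n\ge n_0$, the following hold with probability at least $1-16(n+1)^pe^{-(\log n)^2/32}$.*

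*(a) The graph of $\hat{\mathcal M}$ is the graph of a sparsest explanation. It equals $\bar G$ if $\bar G$ is acyclic.*

*(b) $|\hat T(x)-T(x)|\le Ln^{-\gamma}$ for all $x\in Z$.*

*(c) $|\hat c_i(x)-c_i(x)|\le Ln^{-\gamma}$ whenever $x\in Z$, the vertex $i$ lies on no cycle of $\bar G$, and $c_i(x)$ is identifiable.*

Theorem 3 allows any $\alpha>1$, so generically $\gamma$ can be taken arbitrarily close to $1/2$. The constants depend on $\mathcal M$, $\mathcal K$, $Z$ and $\gamma$. We make no claim about their growth with $p$.

## 6 CONCLUSION

For generic monotone SEMs with shared confounded noise, two distributions determine the counterfactual map and, up to reassigning equations around cycles, the graph downstream of the changes. Outside cycles, the only obstacle to identifying a change is another change at a nested vertex.

The results rely on a scalar noise term in each equation and on high-order dependence among these terms. They do not cover the independent-noise setting of Malik et al. (2024). By Theorem 5(a), such an extension would be false without further restrictions on the mechanisms or the graph. Estimating $T$ in polynomial time remains open.

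# SUPPLEMENTARY MATERIAL

## A DETAILED PROOFS

The *$m$-jet* of a function at a point is its list of derivatives of order at most $m$ there. We use two standard facts.

**Interpolation.** Polynomials of degree at most $2m+1$ realize arbitrary $m$-jets at any two distinct points $a,b$. To see this, choose an affine function $\ell$ with $\ell(a)=1$ and $\ell(b)=0$. Multiply $\ell^{m+1}$ by the degree-$m$ Taylor polynomial of $g/\ell^{m+1}$ at $a$. The product has the $m$-jet of $g$ at $a$ and zero $m$-jet at $b$. Add the corresponding polynomial for $b$. Since $\tanh$ is a diffeomorphism onto its image, tanh-polynomials have the same property.

**Analytic zero sets.** A real analytic function on a connected open set either vanishes identically or has a null, nowhere dense zero set.

### A.1 PROOF OF LEMMA 1

Let $O=[p]\setminus R$. Every parent of a vertex in $O$ lies outside $A$, so it is unchanged and belongs to $O$. Thus $F^{(2)}_O$ depends only on $x_O$.

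As a self-map of $\mathbb R^O$, it is onto. It is a local diffeomorphism because $DF^{(2)}$ is block triangular and invertible. The set $(F_O^{(2)})^{-1}(z_O)\times\mathbb R^R$ is the preimage of $\{z_O\}\times\mathbb R^R$ under $F^{(2)}$, so it is connected. Hence the discrete set $(F_O^{(2)})^{-1}(z_O)$ is a single point, and $F^{(2)}_O$ is a diffeomorphism.

Let $K=(F_O^{(2)})^{-1}\times\mathrm{id}_R$. Then $K\circ F^{(2)}=\bar F^{(2)}$. For $i\in O$, the parents of $i$ are unchanged, so
$$F_i^{(2)}(x_O+c_O(x))=F_i^{(2)}(x+c_i(x)e_i)=F_i^{(1)}(x).$$
This gives $K\circ F^{(1)}=\bar F^{(1)}$. Both reduced maps are therefore diffeomorphisms. They are SEMs, since $x_i\mapsto x_i+c_i(x)$ is a composition of two increasing diffeomorphisms.

With $\bar\rho=K_\#\rho$, the two distributions and $T$ are unchanged. The claims about $c_i$ and $\bar G$ follow from the definition of $\bar F^{(\kappa)}$. The in-degree is at most $d$ because $\bar G\subseteq G$. □

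### A.2 PROOF OF LEMMA 2

We have $Dg^{(1)}e_j=0$ and $Dg^{(1)}u_j=(Dg^{(2)}\circ T)e_j=0$. The row vector $Dg^{(1)}$ does not depend on $x_j$. Differentiating the second identity in $x_j$ gives $Dg^{(1)}\partial_j^lu_j=0$ for every $l$. For (2), take $g^{(\kappa)}=\bar F_i^{(\kappa)}$ with $i\notin\mathrm{ch}^+(j)$. □

### A.3 PROOF OF THEOREM 1 AND REMARK 2

Let $\mathcal M'$ be an explanation, and mark its objects with primes.

**(a)** The map $T'$ sends $P^{(1)}$ to $P^{(2)}$. Therefore
$$F^{(2)}\circ(F'^{(2)})^{-1}\circ F'^{(1)}\circ(F^{(1)})^{-1}$$
preserves $\rho$. It has the form (1), so it is the identity, and $T'=T$.

**(b)** Put $H=F'^{(1)}\circ(\bar F^{(1)})^{-1}$. Then $\rho'=H_\#\bar\rho$, and by (a),
$$F'^{(2)}=F'^{(1)}\circ T^{-1}=H\circ\bar F^{(2)}.$$

Let $j\notin\mathrm{fa}'(i)$, where $\mathrm{fa}'$ refers to the graph of $\mathcal M'$. By Lemma 2, the row $DF_i'^{(1)}=(DH_i\circ\bar F^{(1)})\,D\bar F^{(1)}$ vanishes on $W_j$. At regular points, equality holds in (2), so $\partial_kH_i\circ\bar F^{(1)}=0$ there for all $k\in\mathrm{ch}^+(j)$. By continuity this holds everywhere. Equivalently,
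$$\partial_kH_i\not\equiv0\quad\Longrightarrow\quad\mathrm{fa}(k)\subseteq\mathrm{fa}'(i).\tag{5}$$

Since $\det DH(0)\ne0$, some permutation $\sigma$ has $\partial_{\sigma(i)}H_i(0)\ne0$ for all $i$. By (5), $\mathrm{fa}(\sigma(i))\subseteq\mathrm{fa}'(i)$. Summing cardinalities shows that $\mathcal M'$ has at least as many edges as $\bar G$. So $\bar{\mathcal M}$ is sparsest.

If $\mathcal M'$ is also sparsest, all these inclusions are equalities. Then (5) says that $H_i$ depends only on the coordinates in $N(\sigma(i))$.

Conversely, a pair of the stated form generates $P^{(1)}$ and $P^{(2)}$, and it has $\mathrm{fa}'(i)\subseteq\mathrm{fa}(\sigma(i))$. It is thus an explanation with at most as many edges as $\bar G$. Hence it is sparsest and the inclusions are equalities.

**(c)** Since $i\in\mathrm{fa}'(i)=\mathrm{fa}(\sigma(i))$, either $\sigma(i)=i$ or $i\to\sigma(i)$ is an edge of $\bar G$.

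**Remark 2.** The edge count in (b) used only Assumption 2 and $T'=T$. If $\mathcal M'$ satisfies Assumption 2, we can exchange the roles of the two pairs, which shows that the reduced pair of $\mathcal M'$ is sparsest. Conversely, if that reduced pair is sparsest, its families are a permutation of those of $\bar G$. It then has the same numbers $|\mathrm{ch}^+(j)|$ and the same spaces $W_j$, so $\mathcal M'$ satisfies Assumption 2. □

### A.4 PROOF OF THEOREM 2

By Theorem 1(c), $\sigma(i)=i$. In every sparsest explanation, therefore,
$$F_i'^{(\kappa)}=H_i\big(\bar F^{(\kappa)}_{N(i)}\big).$$
A vertex $k$ nested in $i$ is a parent of $i$. Since $i$ lies on no cycle, $\bar F_k^{(\kappa)}$ does not depend on $x_i$. Replacing $\bar F_i^{(\kappa)}$ by $\bar F_i^{(\kappa)}+\bar F_k^{(\kappa)}$ for both $\kappa$ therefore yields two SEMs. With the transformed noise density they form a sparsest explanation, by Theorem 1(b). We call it the *$k$-shear*.

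**(a)** Put $x'=x+c_i(x)e_i$. Then $\bar F_i^{(2)}(x')=\bar F_i^{(1)}(x)$. For nested $k$ we have $\bar F_k^{(2)}(x')=\bar F_k^{(2)}(x)$, and this equals $\bar F_k^{(1)}(x)$ exactly when $c_k(x)=0$.

If all nested changes vanish at $x$, it follows that $F_i'^{(2)}(x')=F_i'^{(1)}(x)$. So $c_i'(x)=c_i(x)$. If $c_k(x)\ne0$ for some nested $k$, this equality fails in the $k$-shear.

**(b)** If $j$ lies in no nested family, then $\partial_jF_i'^{(\kappa)}$ and $\partial_iF_i'^{(\kappa)}$ are obtained from those of $\bar F_i^{(\kappa)}$ by multiplying by the same nonzero factor $\partial_iH_i$. Their ratio is unchanged. If $j\in\mathrm{fa}(k)$ for a nested $k$, the $k$-shear changes the direct effect by $-\partial_j\bar F_k^{(\kappa)}/\partial_i\bar F_i^{(\kappa)}$. This is not identically zero for at least one $\kappa$.

It remains to compare with $\mathcal M$. The reduced pair has the true $c_i$. If $i\notin R$, each parent $j$ of $i$ has $\mathrm{fa}(j)=\{j\}$ and is nested in $i$. The condition in (b) therefore forces $i\in R$, where $\bar F_i^{(\kappa)}=F_i^{(\kappa)}$. □

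### A.5 PROOF OF THEOREM 3

**Part 1: Reduction to finite dimensions.** Fix $C\in\mathcal C$. For each of the $4p$ coordinates of $E_1,\dots,E_4$, fix $d+1$ variables on which it may depend. There are finitely many such choices.

Let $\xi$ list the following data:

- the points $z$ and $\Phi(z)$;
- the derivatives of orders $1$ to $m+1$ of $E_1,E_2$ at $E_1^{-1}(z)$;
- the derivatives of orders $1$ to $m+1$ of $E_3,E_4$ at $E_4^{-1}(\Phi(z))$.

Then $\xi$ lies in the open set $\Xi\subset\mathbb R^\mu$ on which the four Jacobians are invertible, where
$$\mu\le4p\binom{m+d+2}{d+1}.$$
By the chain rule, the $(m+1)$-jet of $\Phi$ at $z$ is a rational function of $\xi$, defined on all of $\Xi$.

For small $v\in\mathbb R^C$, let $\zeta(v)$ agree with $z$ outside $C$ and satisfy $\tanh\zeta(v)_C=\tanh z_C+v$. Let $\theta$ list all polynomial coefficients in (3). Let $\Psi(\xi,\theta)\in\mathbb R^\nu$ list the Taylor coefficients of $v\mapsto\Lambda_\Phi(\zeta(v))$ of even degree at most $m$.

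The normalizing constant of $\rho$ cancels in $\Lambda_\Phi$. So $\Psi$ is smooth in $(\xi,\theta)$ and affine in $\theta$. Since $m$ is even and $|C|\ge d+2$,
$$\nu\ge\frac12\binom{m+d+2}{d+2}=\frac{m+1}{2(d+2)}\binom{m+d+2}{d+1}.$$
Our choice of $m$ gives $\mu/\nu<1-1/\alpha$, that is,
$$\alpha(\nu-\mu)>\nu.\tag{6}$$

Put $t=\tanh\Phi(z)_C$, $h=\tanh z_C-t$ and $r=r(\xi)=|h|_\infty$. Write $q_C(\cdot)=Q(\tanh(\cdot)-t)$. The contribution of $q_C$ to $\Lambda_\Phi(\zeta(v))$ is
$$Q(h+v)-Q(\phi(v)),\qquad\text{where }\phi(v)=\tanh\Phi(\zeta(v))_C-t\text{ and }\phi(0)=0.\tag{7}$$

**Part 2: No zeros with $r>0$.** If $h\ne0$, interpolation gives a polynomial $Q$ with any $m$-jet at $h$ and zero $m$-jet at $0$. By (7), $\partial_\theta\Psi$ is onto. The set $\{\Psi=0,\ r>0\}$ is therefore empty or a manifold of dimension $\mu+\dim\theta-\nu<\dim\theta$. Its projection to the $\theta$-space is null. So for almost every $\theta$, we have $\Psi(\xi,\theta)\ne0$ whenever $r(\xi)>0$.

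**Part 3: A large minor for small $r$.** Fix a compact set $\Xi_0\subset\Xi$ and a closed ball $B$ of parameters. Constants in Parts 3 and 4 may depend on both. Let $r>0$, and choose $j\in C$ with $|h_j|=r$.

Consider the $\nu$ directions $Q(v)=v_jv^\beta$ with $|\beta|$ even and at most $m$. Let $M$ be the $\nu\times\nu$ matrix of derivatives of $\Psi$ in these directions. Split it into blocks $M_{bb'}$, where $b$ is the degree of the row and $b'=|\beta|$. The term $Q(\phi(v))$ has no part of degree at most $b'$. Hence (7) gives:

- If $b<b'$, then $M_{bb'}=O(r^{1+b'-b})$.
- If $b>b'$, then $M_{bb'}=O(1)$.
- The block $M_{bb}$ represents $v^\beta\mapsto h\cdot\nabla(v_jv^\beta)$. Its entries are $O(r)$. It is triangular when monomials are ordered by the exponent of $v_j$, and its diagonal entries are $h_j(\beta_j+1)$.

Multiply the rows of degree $b$ by $r^{-1+3b/4}$ and the columns of degree $b'$ by $r^{-3b'/4}$. This multiplies the determinant by $r^{-\nu}$. The diagonal blocks become bounded, with determinants of absolute value at least $1$. Distinct degrees differ by at least $2$, so all other blocks become $O(r^{1/2})$. Therefore $|\det M|\ge r^\nu/2$ for all sufficiently small $r$.

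Passing from the coefficients of $q_C$ to those of $Q$ is a linear map with determinant one and bounded entries. Integrating first over the $\nu$ chosen directions gives, for small $r$,
$$\mathrm{Leb}\{\theta\in B:|\Psi(\xi,\theta)|\le\delta\}=O\big((\delta/r)^\nu\big).\tag{8}$$

**Part 4: Covering.** For $l\ge1$, let $\Xi_l=\{\xi\in\Xi_0:2^{-l-1}<r\le2^{-l}\}$ and $\delta_l=2^{-\alpha l}$. The set $\Xi_l$ contains a $\delta_l$-net of $O(\delta_l^{-\mu})$ points, and $\Psi$ is Lipschitz on $\Xi_0\times B$. Apply (8) at each point of the net. For large $l$, the parameters $\theta\in B$ for which $|\Psi(\xi,\theta)|\le\delta_l$ at some $\xi\in\Xi_l$ lie in a set of measure
$$O\big(\delta_l^{\nu-\mu}2^{l\nu}\big)=O\big(2^{-l(\alpha(\nu-\mu)-\nu)}\big).$$
By (6), these bounds are summable. By the Borel–Cantelli lemma, for almost every $\theta\in B$ we have $|\Psi|\ge r^\alpha$ on $\Xi_0$ whenever $r$ is small enough. Where $r$ is bounded away from zero, Part 2 and compactness bound $|\Psi|$ from below. So $r^\alpha=O(|\Psi|)$ on $\Xi_0$.

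Exhaust $\Xi$ and the parameter space by countably many such sets, and take all the choices made in Part 1. For almost every $\theta$, the bound then holds for every choice and on every compact subset of $\Xi$.

For each choice, the values of $\xi$ arising from compact sets $\mathcal E$ and $Z$ form a compact subset of $\Xi$. On it,
$$|\Phi(z)_C-z_C|=O(r),\qquad|\Psi|=O\Big(\max_{|\beta|\le m}|\partial^\beta\Lambda_\Phi(z)|\Big).$$
Since $\mathcal C$ covers $[p]$, the density $\rho$ is $\alpha$-stable. □

### A.6 PROOF OF THEOREM 4

The perturbed change at $i$ is $r_i(x)+c_i(x+r_i(x)e_i)$. The perturbation thus cannot enlarge $G$, $I$ or $\Delta$. Each of their elements is witnessed by a quantity that is analytic in $\theta$ on the whole parameter space and nonzero at $\theta=0$. So all three are preserved for almost every $\theta$.

The map $K$ in Section A.1 does not depend on $\theta$. Composing the maps (4) with $K$ gives (4) with $\bar F$ in place of $F$, and it leaves $T_\theta$ unchanged. We may therefore assume $F=\bar F$.

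By the implicit function theorem, $T_\theta(x)$ is analytic on $\Theta\times\mathbb R^p$. Fix $x$ and $j$. It suffices to find one $\theta\in\Theta$ with $\dim W_j(x)=|\mathrm{ch}^+(j)|$. Indeed, a suitable minor is then nonzero at $x$ for almost every $\theta$, and for each such $\theta$ it is nonzero on a dense set of points.

Write $y=T_\theta(x)$, $M_1=DF_\theta^{(1)}(x)$ and $M_2=DF_\theta^{(2)}(y)$. Both matrices have positive diagonals. All changes of $\theta$ below are small enough to stay in $\Theta$.

**Part 1: Every coordinate in $A$ moves.** Let $i\in A$. Take a simple directed path, possibly of length zero, from some $k\in I$ to $i$. All its edges point into $R$. The derivative of $y_i$ with respect to the constant term of $r_k$ is a positive multiple of $(M_2^{-1})_{ik}$.

By interpolation, we can change the gradients of the $q_l$ at $y$ while keeping their values at $x$ and $y$. This keeps $y$ and the diagonal of $M_2$ fixed. It freely varies the entries of $M_2$ on edges into $R$, and all other off-diagonal entries are zero.

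The entry $(M_2^{-1})_{ik}$ is a rational function of the free entries. It is nonzero when they equal $1$ on the path and $0$ elsewhere. So it can be made nonzero by an arbitrarily small change, and $y_i$ is not constant in $\theta$. By analyticity, we can choose $\theta$ with $y_i\ne x_i$ for all $i\in A$.

**Part 2: Moves.** Let $k\to i$ be an edge of $\bar G$, and let $1\le l\le p$. We define a *move of order $l$* on this edge.

- If $i\in R$, then $x$ and $y$ differ on the parents of $i$. Add to $q_i$ a small multiple of a tanh-polynomial whose $p$-jet at $x$ is that of $v\mapsto(v_k-x_k)^l$ and whose $p$-jet at $y$ is zero.
- If $i\notin R$, then $k\to i$ belongs to $\Delta$. Add to $r_i$ a small multiple of a tanh-polynomial with that same $p$-jet at $x$.

A move preserves $y$ and the $p$-jet of $F_\theta^{(2)}$ at $y$. Within the $l$-jet of $F_\theta^{(1)}$ at $x$, it changes only $\partial_k^lF^{(1)}_{\theta,i}(x)$, by an arbitrary small amount $\lambda$.

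Moves of order $1$ freely vary the entries of $M_1$ on the edges of $\bar G$, and the other off-diagonal entries are zero. The $j$-th coordinate of $u_j(x)$ is $\eta=(M_1^{-1}M_2)_{jj}$. It is rational in the free entries and nonzero when they all vanish. So we can arrange that $\eta\ne0$.

**Part 3: Building a nonzero minor.** Let $i_1,\dots,i_s$ be the children of $j$ in $\bar G$, so that $s\le p-1$. Put $w_0=M_1e_j$ and $w_l=M_1\partial_j^lu_j(x)$ for $1\le l\le s$. Differentiate the identity
$$DF_\theta^{(1)}\,u_j=(\partial_jF_\theta^{(2)})\circ T_\theta$$
$l$ times in $x_j$. This expresses $w_l$ as $-(\partial_j^lDF_\theta^{(1)})(x)\,u_j(x)$ plus terms that depend only on the $l$-jet of $F_\theta^{(1)}$ at $x$ and the $(l+1)$-jet of $F_\theta^{(2)}$ at $y$.

Consequently, a move of order $l+1$ on $j\to i_l$ preserves $\eta$ and $w_0,\dots,w_{l-1}$, and it adds $-\lambda\eta e_{i_l}$ to $w_l$.

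Let $\omega_l$ be the minor of $(w_0,\dots,w_l)$ on the rows $j,i_1,\dots,i_l$. We have $\omega_0=(M_1)_{jj}>0$, and the move changes $\omega_l$ by $-\lambda\eta\,\omega_{l-1}$. Making these moves for $l=1,\dots,s$ in turn, we obtain $\omega_s\ne0$. Hence $\dim W_j(x)\ge s+1$, and (2) gives equality. □

### A.7 PROOF OF THEOREM 5

**(a)** Start with $F_i^{(2)}=x_i$ and $F_i^{(1)}=x_i+1+\sum_j\tanh x_j$, where $j$ runs over the earlier vertices in the block of $i$. Then $G=\Delta=\bar G$ is a complete DAG on each block. By Theorem 4, a perturbation with the same graphs satisfies Assumption 2. Each perturbed equation is $x_i$ plus a tanh-polynomial in earlier variables of the block.

For the stated noise densities, the blocks are independent under each $P^{(\kappa)}$. The density of $P^{(\kappa)}$ and all its marginal densities are positive Schwartz functions.

Choose any order within each block, and let $S_i$ be the set of predecessors of $i$ in its block. Let $F_i'^{(\kappa)}(x)$ be the standard normal quantile of $P^{(\kappa)}(X_i\le x_i\mid X_{S_i}=x_{S_i})$. These functions define smooth triangular SEMs. Both send their distribution to the standard Gaussian (Rosenblatt 1952). They therefore form an explanation, whose graph is contained in the complete DAGs of the chosen orders.

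**(b)** Take Example 1 with $g(t)=t$. The only changed vertex is $2$, and it is nested in no vertex. The map $T(x)=(x_1,x_2+x_1,x_3+x_1)$ commutes with exchanging the labels $2$ and $3$. Exchanging these labels in both SEMs thus preserves $T$, and it gives the graph $1\to3\to2$ and the difference graph $\{1\to3\}$.

Take $p/3$ disjoint copies, and make the exchange in any subset of them. Each resulting pair of SEMs has the same $T$. It becomes an explanation when its noise is given the law of $F'^{(1)}(X)$ with $X\sim P^{(1)}$. □

### A.8 PROOF OF PROPOSITION 1

At a regular point, equality in (2) gives $\Gamma_{jk}=|\mathrm{ch}^+(j)\cap\mathrm{ch}^+(k)|$. So initially
$$\Gamma=\sum_{i\in V}\mathbf 1_{\mathrm{fa}(i)}\mathbf 1_{\mathrm{fa}(i)}^\top.$$
Suppose this holds at the start of an iteration. For $i\in V$, we have $\Gamma_{ii}=1$ exactly when $i$ has no child in $V$. Column $i$ then equals $\mathbf 1_{\mathrm{fa}(i)}$. Acyclicity guarantees that such a vertex exists, and step 3 preserves the identity. The cost is dominated by $p^2$ rank computations of $O(p^3)$ operations each. □

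### A.9 PROOF OF THEOREM 6

An empirical distribution function on $\mathbb R^p$ deviates uniformly from the true one by more than $t$ with probability at most $8(n+1)^pe^{-nt^2/32}$. This is the Vapnik–Chervonenkis inequality for orthants (Devroye et al. 1996, Theorem 12.5). So $\bar{\mathcal M}$ is feasible with the stated probability. We work on this event. The distribution functions of $\hat{\mathcal M}$ are then within $2n^{-1/2}\log n$ of the true ones.

**(a)** For a directed graph $G'$, the pairs in $\mathcal K$ whose graph is contained in $G'$ form a compact set. By Scheffé's lemma, the two distributions depend continuously on the pair in total variation. If this set contains no explanation, its distribution functions therefore stay at a positive distance from the true ones.

There are finitely many graphs $G'$. So for large $n$, the graph of $\hat{\mathcal M}$ contains the graph of an explanation. It has at most as many edges as $\bar G$, because $\bar{\mathcal M}$ is feasible. Theorem 1 now gives (a).

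**(b)** Call a function built from $\hat{\mathcal M}$ *$\tau$-small* if, on each compact set, it and each of its derivatives are $O(n^{-\gamma'})$ for every $\gamma'<\tau$, uniformly on our event. By compactness of $\mathcal K$, the functions below have locally bounded derivatives of every order, uniformly in $n$. The standard interpolation inequality on a cube,
$$\|g\|_{C^a}\le L_{a,b}\,\|g\|_{C^0}^{1-a/b}\,\|g\|_{C^b}^{a/b}\qquad(a<b),$$
with $b$ large, shows that it suffices to check smallness of the function itself.

Let $\pi^{(\kappa)}$ and $\hat\pi^{(\kappa)}$ be the true and fitted densities. The function
$$x\mapsto\int_0^{x_1}\!\cdots\int_0^{x_p}\big(\hat\pi^{(\kappa)}-\pi^{(\kappa)}\big)$$
is $O(n^{-1/2}\log n)$, so it is $\frac12$-small. Hence so is its mixed derivative $\hat\pi^{(\kappa)}-\pi^{(\kappa)}$. The densities are locally bounded below, uniformly on $\mathcal K$. So $g_\kappa=\log\pi^{(\kappa)}-\log\hat\pi^{(\kappa)}$ is $\frac12$-small too.

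The map $\Phi=F^{(2)}\circ\hat T\circ(F^{(1)})^{-1}$ has the form (1), with factors in a fixed compact set. The change of variables formula gives
$$\Lambda_\Phi\circ F^{(1)}=\log\pi^{(1)}-\log\pi^{(2)}\circ\hat T-\log|\det D\hat T|=g_1-g_2\circ\hat T.$$
Thus $\Lambda_\Phi$ is $\frac12$-small. By stability, $\Phi-\mathrm{id}$ is $\frac1{2\alpha}$-small, and so is $\hat T-T$. From here on, *small* means $\frac1{2\alpha}$-small.

**(c)** Put $H=\hat F^{(1)}\circ(\bar F^{(1)})^{-1}$. By (b), the function
$$\hat F^{(2)}-H\circ\bar F^{(2)}=\hat F^{(2)}-\hat F^{(2)}\circ\hat T\circ T^{-1}\tag{9}$$
is small. We claim that $\partial_kH_i$ is small for each $k\notin N(i)$.

Choose $j\in\mathrm{fa}(k)\setminus\mathrm{fa}(i)$. By (a) and Theorem 1(c), the family of $i$ in $\hat{\mathcal M}$ is $\mathrm{fa}(i)$. By Lemma 2 applied to $\hat T$, the row $D\hat F_i^{(1)}$ annihilates the generators of $W_j$ computed from $\hat T$. Its products with the generators computed from $T$ are therefore small.

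By Assumption 2, we can select $|\mathrm{ch}^+(j)|$ of the latter whose images under $D\bar F^{(1)}$ have determinant $\omega\not\equiv0$ in $\mathbb R^{\mathrm{ch}^+(j)}$. The function $\omega$ is analytic and does not depend on $n$. Since $k\in\mathrm{ch}^+(j)$, Cramer's rule shows that $\omega g$ is small, where $g=\partial_kH_i\circ\bar F^{(1)}$.

We now divide by $\omega$. At every point some derivative of $\omega$ is nonzero. So on a given compact set there is an $\ell$ for which $\max_{|\beta|\le\ell}|\partial^\beta\omega|$ is bounded away from zero. Let $\delta\in(0,1]$ bound $|\omega g|$ on the unit neighborhood of this set.

Take a point $x$ of the set, an integer $b\ge\ell$, and $s=\delta^{1/(b+1)}$. Let $Q_1$ and $Q_2$ be the degree-$b$ Taylor polynomials at $0$ of $v\mapsto\omega(x+sv)$ and $v\mapsto g(x+sv)$. In the supremum norm on the unit ball, $\|Q_1\|$ is at least a constant times $s^\ell$, and
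$$\|Q_1Q_2\|=O(\delta+s^{b+1})=O(\delta).$$
For polynomials of degree at most $b$, compactness of the unit sphere gives $\|Q_1\|\,\|Q_2\|=O(\|Q_1Q_2\|)$. Hence
$$|g(x)|\le\|Q_2\|=O\big(\delta^{1-\ell/(b+1)}\big).$$
Since $b$ is arbitrary, $g$ is small. This proves the claim.

Finally, let $x\in Z$ be a point at which $c_i(x)$ is identifiable, and put $x'=x+c_i(x)e_i$. By Section A.4, the points $\bar F^{(2)}(x')$ and $\bar F^{(1)}(x)$ agree on $N(i)$. The claim and (9) give
$$\hat F_i^{(2)}(x')-\hat F_i^{(1)}(x)=O(n^{-\gamma}).$$
By definition, $\hat F_i^{(1)}(x)=\hat F_i^{(2)}(x+\hat c_i(x)e_i)$. By compactness of $\mathcal K$, the function $\hat c_i$ is uniformly bounded on $Z$, and $\partial_i\hat F_i^{(2)}$ is uniformly bounded away from zero on compact sets. The mean value theorem yields $|\hat c_i(x)-c_i(x)|=O(n^{-\gamma})$. □
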